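\documentclass[a4paper,twocolumn,aps,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\LL}{\mathbb{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Undirected Periodic Coupling can inhibit Second-order Consensus\\ only up to a Frequency quadratic in the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A periodic modulation of the links can prevent consensus among agents whose positions and velocities are coupled with strengths $\gamma$ and $\mu$. We ask how fast such a harmful modulation can be. For undirected, non-negative, periodic weights with a connected time average, we prove that consensus is always reached above a critical frequency. It depends only on $\gamma/\mu$ and the number $n$ of agents, and not on the topology, the waveforms or the size of the weights. In units of $\gamma/\mu$, the critical frequency is exactly $\pi$ if all links share one waveform. It is of order $n$ if the links are modulated separately with a fixed relative amplitude $0<h<1$. Without either restriction it equals $n^2/(2\pi)+O(n^{3/2})$, and a star whose hub polls its leaves in turn is asymptotically the worst case. The last two upper bounds rest on an isoperimetric inequality for diffusively coupled planar curves.
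\end{abstract}

\maketitle

\section{Introduction}

Vehicles in a formation, or animals in a group, can agree on a common motion by reacting to the relative positions and velocities of their neighbors. The standard linear description of this process is the second-order consensus model \cite{RenAtkins}. On a static, undirected and connected network it converges for all positive values of the position coupling $\gamma$ and the velocity coupling $\mu$. This is no longer true on directed networks, where complex Laplacian eigenvalues can cause instability \cite{YuChenCao}, in some graph families as soon as the network is large enough \cite{Tegling}. Convergence can also be lost when the topology switches in time \cite{Ren}.

Baumann, Sokolov and Tyloo \cite{BST} found that even an undirected network that is connected at all times can fail. They multiplied all weights by $1+h\sin(\omega t)$ and located, for small $h$, parametric resonances at
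\begin{equation}\label{eq:BST}
\omega^*_\alpha=2\sqrt{\gamma\lambda_\alpha-(\mu\lambda_\alpha/2)^2}\,,
\end{equation}
where $\lambda_\alpha$ runs over the Laplacian eigenvalues of the static backbone. Equation~\eqref{eq:BST} never exceeds $2\gamma/\mu$, however large or strongly coupled the network is. This suggests a question. Is there a frequency above which \emph{no} periodic coupling can inhibit consensus?

For one given network and waveform, averaging theory shows that sufficiently fast switching inherits the stability of the time average \cite{Belykh,Stilwell,Kim}. The resulting thresholds depend on the size of the weights and on the stability margin of the averaged system, so they do not answer the question. Results on double integrators with intermittent feedback likewise require upper and lower bounds on the excitation \cite{Chaillet}. Beyond fast switching, a master stability function was recently derived for saddle-focus oscillators whose network alternates between commuting Laplacians \cite{Jeter}. Like Ref.~\cite{BST}, it uses a decomposition into fixed modes, which is generally lost when links are modulated out of phase. We are not aware of an earlier threshold for the second-order model that is uniform over all undirected periodic networks of a given size.

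In this paper we show that such a threshold exists, and we determine it asymptotically, including the constant. It is $(\gamma/\mu)\,n^2/(2\pi)$ for $n$ agents. If the relative amplitude of the modulation is fixed below one, the threshold grows linearly in $n$. If all links share one waveform it is $\pi\gamma/\mu$, whatever the size of the network. The ceiling visible in Eq.~\eqref{eq:BST} is thus a feature of modulation in phase. With three different phases, a sinusoidal modulation of arbitrarily small amplitude inhibits consensus at arbitrarily high frequencies on suitably weighted large stars.

We replace the mode decomposition by geometry, viewing a complex Floquet solution as $n$ curves in the plane. For static Markov chains, planar pictures of this kind go back to Dmitriev and Dynkin \cite{DD}, and Ohga, Ito and Kolchinsky combined them with the isoperimetric inequality for polygons \cite{Ohga}. Our main tool is an isoperimetric inequality for moving, coupled points. Its proof joins the squared winding number of Banchoff and Pohl \cite{BP} with the idea behind Serre's estimates for divergence-free positive tensors \cite{Serre}.

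Section~\ref{sec:model} defines the model, states the result and derives the upper bounds. Section~\ref{sec:networks} constructs networks that give the lower bounds, and Sec.~\ref{sec:summary} lists what remains open. Three geometric inequalities are proved in the Appendices.

\section{Model and theory}\label{sec:model}

We consider $n\ge2$ agents with positions $\bm x=(x_1,\dots,x_n)$ that obey
\begin{equation}\label{eq:model}
\ddot{\bm x}=-\LL(t)\,(\gamma\bm x+\mu\dot{\bm x}),\qquad \gamma,\mu>0,
\end{equation}
where $(\LL\bm x)_j=\sum_l W_{jl}(t)(x_j-x_l)$. Throughout, the weights $W_{jl}=W_{lj}\ge0$ are bounded measurable functions with a common period $T=2\pi/\omega$, and their time averages form a connected graph. No particular bound on the weights is prescribed, and the network may be disconnected at every instant. \emph{Consensus} means that $x_j-x_l\to0$ and $\dot x_j-\dot x_l\to0$ for all $j,l$ and all initial conditions.

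The \emph{critical frequency} of a class of couplings is the supremum of those $\omega$ for which some member with period $2\pi/\omega$ fails to reach consensus. We write $\omega_c(n)$ for the class of all couplings on $n$ agents. Two subclasses are defined by the existence of a static weighted backbone $A_{jl}=A_{lj}\ge0$. \emph{Uniform modulation} means $W_{jl}(t)=f(t)A_{jl}$ for some $f\ge0$, and has critical frequency $\omega_c^{\rm uni}(n)$. \emph{Modulation of amplitude $h$} means
\begin{equation}\label{eq:amp}
(1-h)A_{jl}\le W_{jl}(t)\le(1+h)A_{jl},
\end{equation}
and has critical frequency $\omega_c^{h}(n)$. The coupling of Ref.~\cite{BST} belongs to both.

\medskip\noindent\textbf{Theorem.} \emph{For every $n\ge2$ and $0<h<1$,}
\begin{gather}
\frac{\mu}{\gamma}\,\omega_c^{\rm uni}(n)=\pi,\label{eq:thm1}\\
\frac{n^2}{2\pi}\le\frac{\mu}{\gamma}\,\omega_c(n)\le\frac{n^2}{2\pi}+8\pi n^{3/2},\label{eq:thm2}\\
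\frac{\mu}{\gamma}\,\omega_c^{h}(n)\le\frac{8n}{1-h}.\label{eq:thm3}
\end{gather}
\emph{Moreover, for all $n$ larger than some $n_0(h)$,}
\begin{equation}\label{eq:thm4}
\frac{\mu}{\gamma}\,\omega_c^{h}(n)\ge\frac{h^4}{64}\,(n-3).
\end{equation}

For the proof we measure time in units of $\mu/\gamma$ and absorb a factor $\mu^2/\gamma$ into the weights. This sets $\gamma=\mu=1$. With $\bm y=\bm x+\dot{\bm x}$, the model becomes $\ddot{\bm x}=-\LL\bm y$, or
\begin{equation}\label{eq:xy}
\dot{\bm x}=\bm y-\bm x,\qquad \dot{\bm y}=-\LL(t)\bm y+\bm y-\bm x .
\end{equation}

\subsection{Marginal solutions}

The center of mass moves freely. Consensus therefore holds if and only if all Floquet multipliers on the invariant subspace $\sum_jx_j=\sum_jy_j=0$ have modulus less than one, and convergence is then exponential. This is the case for the time average $\bar\LL$, whose modes obey $\ddot c+\lambda\dot c+\lambda c=0$ with $\lambda>0$.

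Suppose that consensus fails for $\LL(t)$. The couplings $(1-s)\bar\LL+s\LL(t)$, $0\le s\le1$, have the same period and stay in the same class. Their multipliers depend continuously on $s$, so one of them has a multiplier of modulus one. For the upper bounds we may thus assume that there is a \emph{marginal solution}: a complex solution $\bm x\not\equiv0$ with $\sum_jx_j=0$ and
\begin{equation}\label{eq:marginal}
\bm x(t+T)=e^{\ii\nu T}\bm x(t),\qquad 0\le\nu\le\omega/2 .
\end{equation}
The range of $\nu$ is arranged by complex conjugation. We expand $\bm x=\sum_k\hat{\bm x}_ke^{\ii\nu_kt}$ with $\nu_k=\nu+k\omega$, and note that
\begin{equation}\label{eq:nuk}
|\nu_k|\ge\nu,\qquad |\nu_k|\ge|k|\,\omega/2 .
\end{equation}

We use the notation
\[
\langle\bm a,\bm b\rangle=\frac1T\int_0^T\sum_j\bar a_jb_j\,\dd t,\qquad \|\bm a\|^2=\langle\bm a,\bm a\rangle ,
\]
and write $a\wedge b=\im(\bar ab)$ for $a,b\in\mathbb C$. A tilde denotes a periodic function minus its time average. Let
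\begin{equation}
V=\sum_k\nu_k^2|\hat{\bm x}_k|^2,\qquad E=\sum_kk^2\omega^2|\hat{\bm x}_k|^2 .
\end{equation}
Then $V=\|\dot{\bm x}\|^2>0$, since a constant solution satisfies $\bar\LL\bm x=0$ and hence vanishes. If $\nu=0$, then $E=V$.

In the rotating frame, $\bm u=e^{-\ii\nu t}\bm y$ is periodic and solves
\begin{equation}\label{eq:u}
\dot{\bm u}=-\LL\bm u+\bm g,\qquad \bm g=e^{-\ii\nu t}(\dot{\bm x}-\ii\nu\bm y).
\end{equation}
The Fourier coefficients are $\hat{\bm u}_k=(1+\ii\nu_k)\hat{\bm x}_k$ and $\hat{\bm g}_k=(\nu\nu_k+\ii k\omega)\hat{\bm x}_k$. With Eq.~\eqref{eq:nuk} this gives
\begin{equation}\label{eq:gE}
\|\bm g\|^2=\nu^2V+E,\qquad E\le4\|\tilde{\bm u}\|^2 .
\end{equation}

\subsection{Coupled curves in the plane}

Equations~\eqref{eq:xy} and \eqref{eq:u} are of the form
\begin{equation}\label{eq:z}
\dot{\bm z}=-\LL(t)\bm z+\bm b(t),\qquad \bm z(t)\in\mathbb C^n,
\end{equation}
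with a continuous force $\bm b$. We need three estimates for Eq.~\eqref{eq:z} whose right-hand sides do not involve the weights.

First, if $\bm z(T)=\bm z(0)$, the total signed area of the $n$ closed curves is bounded through (App.~\ref{app:area})
\begin{equation}\label{eq:area}
|\im\langle\bm z,\dot{\bm z}\rangle|\le\frac n\omega\,\|\bm b\|^2 .
\end{equation}
Second, if $\bm z(T)=e^{\ii\theta}\bm z(0)$ with $\theta$ real, their total length obeys (App.~\ref{app:length})
\begin{equation}\label{eq:length}
\sum_j\int_0^T|\dot z_j|\,\dd t\le\eta\,\|\bm b\|,\qquad \eta=\frac{2\pi n^{3/2}}{\omega}.
\end{equation}
A closed curve stays within half its length of its time average. For $\theta=0$ we therefore also have
\begin{equation}\label{eq:osc}
\|\tilde{\bm z}\|\le\tfrac12\eta\,\|\bm b\| .
\end{equation}
Third, if $\bm z(T)=e^{\ii\theta}\bm z(0)$ and $\sum_jz_j\equiv0$, then (App.~\ref{app:torque})
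\begin{multline}\label{eq:torque}
\frac1T\int_0^T\sum_{j<l}W_{jl}\,|z_j\wedge z_l|\,\dd t\\
\le\frac{n}{2\pi}\|\bm z\|^2+\frac n2\|\bm z\|\,\|\bm b-\bm z\| .
\end{multline}

We apply the first estimate to $\bm u$. Since $\LL$ is real and symmetric,
\[
\im\langle\bm u,\dot{\bm u}\rangle=\im\langle\bm u,\bm g\rangle
=\sum_k(k\omega-\nu\nu_k^2)|\hat{\bm x}_k|^2 ,
\]
which is at most $E/\omega-\nu V$. By Eqs.~\eqref{eq:gE} and \eqref{eq:area}, every marginal solution satisfies
\begin{equation}\label{eq:key}
\omega\nu V\le n\nu^2V+(n+1)E .
\end{equation}
When $E$ is negligible this reads $\omega\le n\nu$, so the solution must turn by at least $2\pi/n$ per period. The upper bounds in Eqs.~\eqref{eq:thm2} and \eqref{eq:thm3} will follow by controlling $E$ and limiting the angular speed $\nu$. Uniform modulation needs only an elementary argument, which we give first.

\subsection{Uniform modulation}

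Here the eigenvectors of the backbone decouple the system \cite{BST}. A marginal solution yields a mode
\begin{equation}\label{eq:mode}
\ddot c=-\lambda f(t)(c+\dot c),\qquad\lambda>0,
\end{equation}
with a multiplier of modulus one. The product of its two multipliers is $\exp(-\lambda\int_0^Tf)<1$. The marginal one is therefore real, and there is a real solution with $c(t+T)=\pm c(t)$ and $M=\max|c|>0$. As $\dot c$ is bounded, variation of constants gives
\[
\dot c(t)=-\int_{-\infty}^t\lambda f(s)\,e^{-\lambda\int_s^tf}\,c(s)\,\dd s .
\]
The kernel is non-negative with integral one, so $|\dot c|\le M$. Moreover $c$ has a zero, since otherwise $\dot c$ would have a fixed sign.

Choose $t_0$ with $|c(t_0)|=M$. On $[t_0,t_0+T]$ the function $|c|$ goes from $M$ to $0$ and back, and $\dot c(t_0)=0$. Hence
\[
2M\le\int_{t_0}^{t_0+T}|\dot c|\,\dd t<MT ,
\]
that is, $\omega<\pi$. This is the upper bound in Eq.~\eqref{eq:thm1}. The corresponding period $2\mu/\gamma$ is familiar from sampled-data consensus \cite{CaoRen}.

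\subsection{Arbitrary modulation}

To prove the upper bound in Eq.~\eqref{eq:thm2} we may assume $\omega\ge8\pi n^{3/2}$, that is, $\eta\le1/4$. Equations~\eqref{eq:gE} and \eqref{eq:osc} give $E\le\eta^2(\nu^2V+E)$, so
\[
E\le\frac{\eta^2}{1-\eta^2}\,\nu^2V\le\frac{\eta}{3}\,\nu^2V .
\]
This excludes $\nu=0$, where $E=V>0$. Inserting it into Eq.~\eqref{eq:key} and using $n+1\le3n/2$, we find $\omega\le n\nu(1+\eta/2)$. Thus
\begin{equation}\label{eq:nulow}
\nu\ge\Big(1-\frac\eta2\Big)\frac\omega n\ge\frac{7\omega}{8n}.
\end{equation}

For an upper bound on $\nu$ we return to $\bm y$, which solves Eq.~\eqref{eq:z} with $\bm b=\dot{\bm x}=\bm y-\bm x$. The Fourier series show that $\|\dot{\bm x}\|\le\|\bm y\|$ and $\|\bm x\|\le\|\bm y\|/\nu$. Let $r_j$ be the root mean square of $|y_j|$, and let $\ell_j$ be the length of $y_j$ over one period. Then $\sum_jr_j^2=\|\bm y\|^2$, and Eq.~\eqref{eq:length} gives $\sum_jr_j\ell_j\le\eta\|\bm y\|^2$. We claim that
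\begin{equation}\label{eq:turn}
\frac1T\int_0^T(y_j\wedge\dot y_j)_+\,\dd t\ge\nu\,(r_j^2-2r_j\ell_j),
\end{equation}
where $(\cdot)_+$ is the positive part.

This is trivial if $\ell_j\ge r_j$. Otherwise we start the period at a time $t_j$ with $|y_j(t_j)|=r_j$. During that period the curve stays in the disk of radius $\ell_j$ around $y_j(t_j)$. Hence $|y_j|\ge r_j-\ell_j$, and the increment of $\arg y_j$ lies in $(-\pi/2,\pi/2)$. The increment is congruent to $\nu T\in(0,\pi]$ modulo $2\pi$, so it equals $\nu T$. Equation~\eqref{eq:turn} now follows from $y_j\wedge\dot y_j=|y_j|^2\,\dd(\arg y_j)/\dd t$.

On the other hand, Eq.~\eqref{eq:xy} gives
\[
y_j\wedge\dot y_j=\sum_lW_{jl}\,y_j\wedge y_l-y_j\wedge x_j .
\]
Each link contributes with opposite signs at its two ends, so
\[
\sum_j(y_j\wedge\dot y_j)_+\le\sum_{j<l}W_{jl}|y_j\wedge y_l|+\sum_j|y_j||x_j| .
\]
We average over time, use Eqs.~\eqref{eq:torque} and \eqref{eq:turn}, and divide by $\|\bm y\|^2$. Since $n/2+1\le n$, the result is
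\begin{equation}\label{eq:nuup}
(1-2\eta)\,\nu\le\frac n{2\pi}+\frac n\nu .
\end{equation}
Together with Eq.~\eqref{eq:nulow} this yields
\[
\Big(1-\frac{5\eta}2\Big)\omega\le\frac{n^2}{2\pi}+\frac{8n^3}{7\omega}\le\frac{n^2}{2\pi}+\frac{n^{3/2}}{7\pi}.
\]
As $5\eta\omega/2=5\pi n^{3/2}$, the upper bound in Eq.~\eqref{eq:thm2} follows.

\subsection{Modulation of bounded amplitude}

Now assume Eq.~\eqref{eq:amp} and put $K=1/(1-h)$. We test the equations against a Hilbert transform in time, a device due to Kaplan in the theory of parabolic equations \cite{Kaplan}. For $\bm z=\sum_k\hat{\bm z}_ke^{\ii\alpha_kt}$ with real $\alpha_k=\alpha_0+k\omega$, let $H\bm z$ have the coefficients $\ii\sgn(\alpha_k)\hat{\bm z}_k$.

The Laplacian $\LL^{(0)}$ of the backbone acts on each coefficient separately. Hence $\re\langle H\bm z,\LL^{(0)}\bm z\rangle=0$ and $\langle H\bm z,\LL^{(0)}H\bm z\rangle\le\langle\bm z,\LL^{(0)}\bm z\rangle$. Applying the Cauchy--Schwarz inequality to the sum over links in $\LL-\LL^{(0)}$, we obtain
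\begin{equation}\label{eq:hilbert}
|\re\langle H\bm z,\LL\bm z\rangle|\le h\langle\bm z,\LL^{(0)}\bm z\rangle\le(K-1)\langle\bm z,\LL\bm z\rangle .
\end{equation}

Suppose that a marginal solution exists with $\omega\ge8Kn$. We derive two bounds on $E$. For the first we take $\bm z=\bm y$. From $\LL\bm y=-\ddot{\bm x}$ we get $\langle\bm y,\LL\bm y\rangle=V$, because the left-hand side is real, and $\re\langle H\bm y,\LL\bm y\rangle=-\sum_k|\nu_k|^3|\hat{\bm x}_k|^2$. Thus
\[
\sum_k|\nu_k|^3|\hat{\bm x}_k|^2\le(K-1)V .
\]
By Eq.~\eqref{eq:nuk} the sum is at least $\nu V$ and at least $\omega E/8$. Consequently
\begin{equation}\label{eq:E1}
\nu\le K-1,\qquad E\le V/n .
\end{equation}

For the second bound we split $\bm u=\bm p+\bm q$, where $\bm p$ is the periodic zero-sum solution of $\dot{\bm p}=-\LL\bm p+\hat{\bm g}_0$. It exists because the backbone is connected, so that the unforced flow strictly contracts zero-sum vectors. Since $|\hat{\bm g}_0|=\nu^2|\hat{\bm x}_0|\le\nu\sqrt V$, Eq.~\eqref{eq:osc} gives $\|\tilde{\bm p}\|\le\eta\nu\sqrt V/2$.

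The remainder is periodic and solves $\dot{\bm q}=-\LL\bm q+\tilde{\bm g}$. Testing against $\bm q$ gives $\langle\bm q,\LL\bm q\rangle\le\|\tilde{\bm q}\|\|\bm g\|$. Testing against $H\bm q$ and using Eq.~\eqref{eq:hilbert} then gives
\[
\omega\|\tilde{\bm q}\|^2\le\sum_k|k|\omega|\hat{\bm q}_k|^2=\langle H\bm q,\dot{\bm q}\rangle\le K\|\tilde{\bm q}\|\|\bm g\| .
\]
We have $\eta\le\pi\sqrt n/4$ and $2K/\omega\le1/8$, so Eq.~\eqref{eq:gE} leads to
\[
\sqrt E\le2\|\tilde{\bm p}\|+2\|\tilde{\bm q}\|\le\frac{\pi\sqrt n}{4}\,\nu\sqrt V+\frac{\nu\sqrt V+\sqrt E}{8}.
\]
Because $2\pi\sqrt n+1\le7\sqrt n$ for $n\ge2$, this implies
\begin{equation}\label{eq:E2}
E\le n\nu^2V .
\end{equation}

In particular $\nu>0$. The geometric mean of the two bounds on $E$ is $E\le\nu V$. Equation~\eqref{eq:key} now gives
\[
\omega\le n\nu+n+1\le Kn+1 ,
\]
which contradicts $\omega\ge8Kn$. This proves Eq.~\eqref{eq:thm3}.

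\section{Results on specific networks}\label{sec:networks}

We now prove the lower bounds. In each case we exhibit a multiplier of modulus greater than one, so that the distances between agents grow exponentially.

\subsection*{Polling stars}

Take a hub with $m=n-1$ leaves. For each integer $k$, the link to leaf $k$ (modulo $m$) has weight $\varepsilon^{-2}$ during an interval of length $\varepsilon$ ending at time $kT/m$. All weights vanish otherwise. By Duhamel's formula for Eq.~\eqref{eq:xy}, one pulse acts as $(\bm x,\bm y)\mapsto(\bm x,e^{-\varepsilon\LL}\bm y)$ up to an error $O(\varepsilon)$.

For $\varepsilon\to0$ the monodromy matrix therefore converges to that of a kicked system. Between kicks the agents move freely. At a kick, the hub and the polled leaf receive opposite impulses that make their values of $y$ equal. It suffices to find an unstable multiplier of this limit.

Consider a free agent that receives an impulse every $d$ time units, each one $\xi=e^{\ii\phi}\ne1$ times the previous one. It has a trajectory that is multiplied by $\xi$ at every step. Just after an impulse $I$, this trajectory has $\dot x=I\xi/(\xi-1)$ and $x=d\,\dot x/(\xi-1)$. Thus $y=I\,Z_d(\phi)$, where
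\begin{equation}
Z_d(\phi)=\frac12-\frac\ii2\cot\frac\phi2-\frac{d}{4\sin^2(\phi/2)} .
\end{equation}
Let the $k$th kick give the impulse $e^{\ii k\phi}$ to the hub and $-e^{\ii k\phi}$ to the leaf. This defines a nonzero solution with multiplier $e^{\ii m\phi}$ whenever $\phi\in\mathbb C$ satisfies
\begin{equation}\label{eq:char}
D(\phi,T):=Z_{T/m}(\phi)+Z_T(m\phi)=0 .
\end{equation}

At $\phi=2\pi/n$ we have $m\phi=2\pi-\phi$, and the cotangents cancel. Equation~\eqref{eq:char} then holds for
\begin{equation}\label{eq:Tstar}
T_*=4\,\frac{n-1}{n}\,\sin^2\frac\pi n .
\end{equation}
At this point $\partial_TD=-1/T_*$ and $\im\partial_\phi D=n/[4\sin^2(\pi/n)]>0$. By the implicit function theorem the root continues, with $\dd\phi/\dd T=1/(T_*\partial_\phi D)$. This derivative has negative imaginary part, so $|e^{\ii m\phi}|>1$ for all $T$ slightly above $T_*$. Hence
\begin{equation}
\omega_c(n)\ge\frac{2\pi}{T_*}=\frac{\pi n}{2(n-1)\sin^2(\pi/n)}>\frac{n^2}{2\pi},
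\end{equation}
which completes Eq.~\eqref{eq:thm2}. The marginal solution at $T_*$ has $\nu=\omega/n\simeq n/(2\pi)$, so it saturates both Eq.~\eqref{eq:nulow} and Eq.~\eqref{eq:nuup} to leading order.

\subsection*{Uniformly pulsed networks}

For $n=2$ the polling star is a single link, its modulation is uniform, and $T_*=2$. For every $T$ slightly above $2$ there is thus a periodic function $\lambda f(t)\ge0$ for which Eq.~\eqref{eq:mode} is unstable. On any connected backbone we can rescale $f$ so that one mode obeys this very equation. This completes Eq.~\eqref{eq:thm1}.

\subsection*{Three-phase stars}

Modulation with three phases is a known way of producing non-reciprocal response in resonator circuits \cite{Estep}. Here it makes an undirected network act like a directed one. Take a star whose $m$ leaves form three equal groups $p=0,1,2$. Fix $0<a\le h^4/64$, and give the links of group $p$ the weight $af_p$, where
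\begin{equation}
f_p=1+h\cos(\omega t-2\pi p/3),\qquad \omega=am .
\end{equation}
We restrict to the invariant subspace in which all leaves of a group share a state $(x_p,y_p)$, and denote the state of the hub by $(x_*,y_*)$. Put $\varepsilon=1/\omega$, and let a prime denote the derivative in $\tau=\omega t$. Equation~\eqref{eq:xy} becomes
\begin{align*}
x_p'&=\varepsilon(y_p-x_p),\qquad x_*'=\varepsilon(y_*-x_*),\\
y_p'&=\varepsilon(y_p-x_p)-\varepsilon af_p\,(y_p-y_*),\\
y_*'&=\varepsilon(y_*-x_*)-y_*+\tfrac13\textstyle\sum_pf_py_p .
\end{align*}
This eight-dimensional system depends on $m$ only through $\varepsilon$, and its monodromy matrix is analytic in $\varepsilon$.

At $\varepsilon=0$ seven coordinates are conserved, while $y_*$ relaxes to a periodic response. The multipliers are then $e^{-2\pi}$ and a semisimple eigenvalue $1$ of multiplicity seven. By first-order perturbation theory \cite[Ch.~II, \S2.3]{Kato}, a semisimple eigenvalue splits according to the derivative of the matrix compressed to its eigenspace. The seven multipliers are therefore $1+2\pi\varepsilon s+o(\varepsilon)$. Here $s$ runs over the eigenvalues of the seven slow equations, divided by $\varepsilon$ and averaged over $\tau$, with the periodic response inserted for $y_*$.

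For $(x_p,y_p)=(X,Y)e^{2\pi\ii p/3}$ and $x_*=0$, the response is $y_*=hYe^{\ii\tau}/[2(1+\ii)]$. This subspace is invariant under the averaged equations, which reduce to $\dot X=Y-X$ and $\dot Y=Y-X-\lambda Y$ with
\begin{equation}
\lambda=a\Big(1-\frac{h^2}8+\ii\,\frac{h^2}8\Big).
\end{equation}
So $s^2+\lambda s+\lambda=0$, as for a directed network with the complex eigenvalue $\lambda$. From $1/s=-\frac12\pm\sqrt{\frac14-\frac1\lambda}$ we recover the criterion of Ref.~\cite{YuChenCao}: a root has positive real part if $(\im\lambda)^2>|\lambda|^2\re\lambda$. This holds here, because $|\lambda|<a$ and $(\im\lambda)^2=a^2h^4/64\ge a^3$. The star is thus unstable for all large $m$.

For general $n$ we take $a=h^4/64$ and $m=3\lfloor(n-1)/3\rfloor\ge n-3$. The remaining agents are attached by static links so weak that the unstable multiplier persists. This proves Eq.~\eqref{eq:thm4} and completes the proof of the Theorem.

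In the original units, the construction applies to an unweighted star whenever $8\mu\le h^2\sqrt\gamma$, and the instability occurs at $\omega=\mu m$. This covers the values $\gamma=1$, $\mu=0.01$, $h=0.4$ used in Ref.~\cite{BST}. For large $m$ the frequency lies far above every resonance of Eq.~\eqref{eq:BST}.

\section{Summary and Conclusions}\label{sec:summary}

We determined how fast an undirected periodic coupling with connected average can be while still inhibiting second-order consensus. In units of $\gamma/\mu$, the critical frequency is $\pi$ for a common waveform, of order $n$ for separate waveforms of fixed amplitude $0<h<1$, and asymptotically $n^2/(2\pi)$ in general. A periodic communication schedule can thus be certified from its period, the number of agents and the ratio of the gains, without knowing the strength of any link.

Both structural assumptions are needed. A static directed ring with at least three agents and weak links is unstable \cite{YuChenCao}, and it is periodic with every period. Periodicity cannot be replaced by connectivity over short time windows either, because the resonant networks of Ref.~\cite{BST} are connected at every instant.

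We have not determined $\omega_c(n)$ exactly for finite $n$, and the constants in Eqs.~\eqref{eq:thm3} and \eqref{eq:thm4} do not match in their dependence on $h$. Both growing lower bounds use a hub of large degree. It would be useful to know the critical frequency for networks of bounded degree, and in particular for the paths that describe vehicle platoons.

\appendix

\section{Area of coupled curves}\label{app:area}

We identify $\mathbb C$ with $\mathbb R^2$ and set
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_j\int_0^T|b_j|\,\dd t\le T\sqrt n\,\|\bm b\| .
\end{equation}
For a solution of Eq.~\eqref{eq:z} with $\bm z(T)=\bm z(0)$ we prove
\begin{equation}\label{eq:iso}
\Big|\sum_j\frac12\int_0^Tz_j\wedge\dot z_j\,\dd t\Big|\le\frac{\Gamma^2}{4\pi},
\end{equation}
which implies Eq.~\eqref{eq:area}. For a single curve, $\Gamma$ is its length and Eq.~\eqref{eq:iso} is the classical isoperimetric inequality for the signed area. That inequality also holds for self-intersecting curves \cite{Osserman}, and we use it below.

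Let $\psi$ be the sum of the winding numbers of the $n$ Lipschitz curves. It is an integer-valued integrable function of compact support, and Green's formula
\[
\sum_j\int_0^T\chi(z_j)\cdot\dot z_j\,\dd t=\int_{\mathbb R^2}\psi\,(\partial_1\chi_2-\partial_2\chi_1)
\]
holds for smooth vector fields $\chi$. In particular, the left-hand side of Eq.~\eqref{eq:iso} is $|\int\psi|$.

We represent every force by a string under tension. To a segment or ray with unit direction $e$ and tension $F\ge0$ we assign the matrix-valued measure $F\,e\otimes e$ times arc length. At time $t$ we take the segments $[z_j,z_l]$, $j<l$, with tensions $W_{jl}|z_j-z_l|$. We also take the rays from $z_j$ in the direction of $b_j$, with tensions $|b_j|$. Let $\sigma$ be the sum of these measures, integrated over $0\le t\le T$. It is locally finite, symmetric and positive semidefinite. For $\chi$ of compact support, integration along each string gives
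\begin{align*}
\int\nabla\chi:\dd\sigma
&=\int_0^T\sum_{j<l}W_{jl}(z_j-z_l)\cdot[\chi(z_j)-\chi(z_l)]\,\dd t\\
&\quad-\int_0^T\sum_jb_j\cdot\chi(z_j)\,\dd t\\
&=-\sum_j\int_0^T\chi(z_j)\cdot\dot z_j\,\dd t .
\end{align*}
By Green's formula, the rows of
\[
S=\sigma+\psi\begin{pmatrix}0&-1\\1&0\end{pmatrix}
\]
are therefore divergence-free in the whole plane.

Convolve with a non-negative mollifier of radius $\varepsilon$. The rows of the smooth field $S_\varepsilon$ have stream functions, so they are $(\partial_2\Phi_1,-\partial_1\Phi_1)$ and $(\partial_2\Phi_2,-\partial_1\Phi_2)$ for a smooth map $\Phi:\mathbb R^2\to\mathbb R^2$. It satisfies
\[
\det\nabla\Phi=\det S_\varepsilon=\det\sigma_\varepsilon+\psi_\varepsilon^2\ge\psi_\varepsilon^2 .
\]
Let $B_R$ be a large centered disk that contains the support of $\psi_\varepsilon$. The integral of $\det\nabla\Phi$ over $B_R$ is the signed area of the curve $\Phi(\partial B_R)$. On $\partial B_R$, with unit normal $N$, the tangential derivative of $\Phi$ has modulus $|\sigma_\varepsilon N|\le\tr\sigma_\varepsilon$. The classical inequality thus gives
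\[
4\pi\int\psi_\varepsilon^2\le\Big(\int_{\partial B_R}\tr\sigma_\varepsilon\Big)^2 .
\]

All segments, and the starting points of all rays, lie in a bounded set. Hence $\int_{B_R}\tr\sigma_\varepsilon\le\Gamma R+C$ with $C$ independent of $R$, and so $\liminf_{R\to\infty}\int_{\partial B_R}\tr\sigma_\varepsilon\le\Gamma$. It follows that $4\pi\int\psi_\varepsilon^2\le\Gamma^2$, and Fatou's lemma gives the same bound for $\psi$. Since $\psi$ is integer-valued, $|\psi|\le\psi^2$. This proves Eq.~\eqref{eq:iso}.

\section{Length of coupled curves}\label{app:length}

Weighted sums of ordered states were used in Ref.~\cite{HT} to prove convergence of scalar consensus dynamics. We use a planar analogue, $Q=\sum_{j<l}|z_j-z_l|$. Put $e(z)=z/|z|$, with $e(0)=0$, and $P_j=\sum_ke(z_j-z_k)$. Then $|P_j|\le n-1$, and for almost every $t$
\[
\dot Q=-\sum_{j<l}W_{jl}(P_j-P_l)\cdot(z_j-z_l)+\sum_jP_j\cdot b_j .
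\]
The map $e$ is a subgradient of the convex function $|z|$. Every term $[e(z_j-z_k)-e(z_l-z_k)]\cdot(z_j-z_l)$ is therefore non-negative, and the terms $k=j$ and $k=l$ both equal $|z_j-z_l|$. As $Q(T)=Q(0)$, we conclude that
\[
2\int_0^T\sum_{j<l}W_{jl}|z_j-z_l|\,\dd t\le(n-1)\Gamma .
\]
By Eq.~\eqref{eq:z} the total length is at most this quantity plus $\Gamma$, hence at most $n\Gamma$. With Eq.~\eqref{eq:Gamma} this is Eq.~\eqref{eq:length}.

\section{Torque between coupled curves}\label{app:torque}

Let $\sum_jz_j=0$. For any ordering $\prec$ of the agents, placing the vectors $z_j$ head to tail gives a closed polygon with signed area
\[
\mathcal F_\prec=\frac12\sum_{j\prec l}z_j\wedge z_l .
\]
Let $\mathcal F$ be the maximum over all orderings. This is the classical convex rearrangement of a polygon, which also appears in Ref.~\cite{Ohga}. We show that the coupling decreases it. By the isoperimetric inequality,
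\begin{equation}\label{eq:Fbound}
2\mathcal F\le\frac1{2\pi}\Big(\sum_j|z_j|\Big)^2\le\frac n{2\pi}\sum_j|z_j|^2 .
\end{equation}

As a maximum of finitely many Lipschitz functions of time, $\mathcal F$ is Lipschitz. Almost everywhere its derivative equals that of any maximizing $\mathcal F_\prec$. For such an ordering,
\[
\dot{\mathcal F}=\sum_jM_j\wedge\dot z_j,\qquad M_j=\frac12\Big(\sum_{l\prec j}z_l-\sum_{l\succ j}z_l\Big).
\]
Since $\sum_jM_j\wedge z_j=2\mathcal F$, Eq.~\eqref{eq:z} gives
\begin{multline}\label{eq:Fdot}
\dot{\mathcal F}=-\sum_{j\prec l}W_{jl}(M_l-M_j)\wedge(z_l-z_j)\\
+2\mathcal F+\sum_jM_j\wedge(b_j-z_j).
\end{multline}

Fix $j\prec l$, and let $w$ be the sum of the vectors strictly between them. Then $M_l-M_j=w+(z_j+z_l)/2$, so
\[
(M_l-M_j)\wedge(z_l-z_j)=z_j\wedge z_l+z_j\wedge w+w\wedge z_l .
\]
Moving $j$ to just before or just after $l$ changes $\mathcal F_\prec$ by $-z_j\wedge w$ or $-z_j\wedge(w+z_l)$, respectively. Neither change is positive, so $z_j\wedge w\ge\max(0,-z_j\wedge z_l)$. Moving $l$ next to $j$ gives the same bound for $w\wedge z_l$. Hence
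\[
(M_l-M_j)\wedge(z_l-z_j)\ge|z_j\wedge z_l| .
\]

Finally, $|M_j|\le\frac12\sum_l|z_l|$, so the last term of Eq.~\eqref{eq:Fdot} has a time average of at most $\frac n2\|\bm z\|\|\bm b-\bm z\|$. Rotations leave $\mathcal F$ unchanged, so $\mathcal F(T)=\mathcal F(0)$. Averaging Eq.~\eqref{eq:Fdot} over one period and using Eq.~\eqref{eq:Fbound} yields Eq.~\eqref{eq:torque}.

\end{document}
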